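# The Number of Refits Needed to Choose the Mixing Parameter in Model Robust Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model robust regression mixes a parametric and a nonparametric estimate, and PRESS chooses the mixture by refitting $n$ times. We ask how many refits are needed when the nonparametric procedure can be run but is otherwise unknown. We assume normal errors with known variance $\sigma^2$, a least squares fit of a $p$ dimensional linear model, and a mean within a known distance $\delta$ of that model. For $15\sigma\sqrt{(p+1)/n}\le\delta\le\sigma/100$, the minimax excess risk over the better of the two estimates, with $K$ refits, has exact order $\delta^2/(K+1)+\sigma\delta/\sqrt n$. An explicit rule attains this order. Thus order $\sqrt n\,\delta/\sigma$ refits are necessary and sufficient for the best rate. If a mixture of refits may be reported in place of a mixture of the original fits, logarithmically many refits reach that rate up to a squared logarithm.

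## Part 1a The Price of a Mixing Rule

The MRR1 estimate of a mean vector $\theta$ is $\lambda\hat f+(1-\lambda)\hat g$, where $\hat f$ is parametric and $\hat g$ is nonparametric. PRESS (Allen (1971)) selects $\lambda$ from the deleted fits $\hat f^{(i)}$ and $\hat g^{(i)}$, giving

$$\hat\lambda^P=\frac{\langle Y-\hat g^{(i)},\hat f^{(i)}-\hat g^{(i)}\rangle}{\|\hat f^{(i)}-\hat g^{(i)}\|^2}.$$

Here $\langle u,v\rangle=n^{-1}u^Tv$ and $\|v\|^2=\langle v,v\rangle$. We write $|v|$ for the Euclidean norm.

Starnes (1999, Part 3b), building on Burman and Chaudhuri (1992), bounds the error of this estimate and attributes the extra terms in the bound to $\|\hat g^{(i)}-\hat g\|$. For a general $\hat g$, however, PRESS can fail even when this difference vanishes. Let $\theta=0$, $\hat f=0$, and $\hat g_i=\gamma_n\prod_{j\ne i}\operatorname{sgn}Y_j$ with $\gamma_n>0$. Then $\hat g^{(i)}=\hat g$, but the PRESS mixture has error $n^{-1}\sum|Y_i|$, however small $\gamma_n$ is. Failures of cross validation for unstable procedures are well known (see Kearns and Ron (1999)).

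The attraction of PRESS is that it only requires the ability to rerun $\hat g$. We therefore ask what the best rule of this kind can guarantee, and how many reruns it needs. Our conditions are the following.

- **C1.** The design is fixed and $Y\sim N(\theta,\sigma^2I_n)$, with $\sigma$ known.
- **C2.** $\hat f=PY$, where $P$ is an orthogonal projection of rank $p$. The map $\hat g:\mathbb R^n\to\mathbb R^n$ is measurable.
- **C3.** With $Q=I-P$, the misspecification $\delta_n=\|Q\theta\|$ is at most a known number $\delta$.

A *$K$-refit rule* sees $Y$, $\hat g(Y)$ and an independent random seed. It evaluates $\hat g$ at up to $K$ further response vectors, each chosen measurably from what it has seen. It then returns $\hat\lambda\in\mathbb R$. Write $R(T)=E\|T-\theta\|^2$. The *price* of mixing with $K$ refits is

$$\Pi_K=\inf_{\text{rules}}\ \sup_{\hat g}\ \sup_{\|Q\theta\|\le\delta}\Big[R\big(\hat\lambda\hat f+(1-\hat\lambda)\hat g\big)-\min\{R(\hat f),R(\hat g)\}\Big].$$

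Earlier oracle inequalities either restrict $\hat g$ or change the data on which it is judged. For affine estimates a remainder of order $\sigma^2/n$ is available (Leung and Barron (2006), Dalalyan and Salmon (2012), Bellec (2018); see also Peng (2026)). Bellec and Zhang (2021) treat Lipschitz estimates, using their divergences. Data splitting (Yang (2001)) allows any procedure, but compares with its risk on a smaller sample. The coupled bootstrap (Tian (2020), Oliveira, Lei and Tibshirani (2021)) also allows any procedure, but estimates its risk at a higher noise level.

In $\Pi_K$ the procedure is arbitrary, and both the reported fit and the benchmark use the original data. We know of no earlier upper or lower bound for this problem in terms of $K$.

Throughout, $c$ and $C$ denote positive absolute constants, and

$$D^2=\delta^2+(p+1)\sigma^2/n,\qquad \rho=\sqrt n\,D/\sigma\ge1 .$$

In constructions, lemmas and proofs we rescale so that $\sigma=1$. There we use $\mathcal R(T)=E|T-\theta|^2$ and $r^2=\mathcal R(\hat f)=|Q\theta|^2+p\le\rho^2$.

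## Part 1b Results for MRR1 using K Refits

Fix a set $\Lambda\subset[0,1]$ of $M\ge2$ trial weights. The main case is $\Lambda=\{0,1\}$. Let $c_\lambda(y)$ be the point nearest to $\lambda Py+(1-\lambda)\hat g(y)$ in the ball of radius $2\rho$ about $Py$. For a probability vector $q$ on $\Lambda$, put $c_q=\sum q_\lambda c_\lambda$. Set

$$h=\frac1{32\rho^2},\qquad \eta=\frac h4,\qquad \kappa=\frac1{K+2},\qquad A=P+\sqrt{1-h}\,Q .$$

Starting from $Z_0=Y$, with independent standard normal vectors $\xi_j$, form

$$Z_j=AZ_{j-1}+\sqrt h\,\xi_j,\qquad V_j=AZ_{j-1}-\frac{1-h}{\sqrt h}\,\xi_j. \tag{1.B.1}$$

We refit at $Z_j$ and score the refit against $V_j$, through the map

$$(U_jq)_\lambda=(1-\kappa)\,\frac{q_\lambda\exp(-\eta|V_j-c_\lambda(Z_j)|^2)}{\sum_{l\in\Lambda}q_l\exp(-\eta|V_j-c_l(Z_j)|^2)}+\frac\kappa M .$$

Let $q^0$ be uniform and let $q^j=U_1\circ\cdots\circ U_j(q^0)$. Note the order: the refit farthest from the data is scored first. Our estimate is

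$$\hat\theta_K=\frac1{K+1}\sum_{j=0}^Kc_{q^j}(Y).$$

It lies on the segment from $\hat f$ to $\hat g(Y)$, so it is an MRR1 estimate given by a $K$-refit rule.

Each step of (1.B.1) is a rescaled coupled bootstrap pair. The map $U_j$ is the fixed share update of Herbster and Warmuth (1998), and the final average is as in Juditsky, Rigollet and Tsybakov (2008). What we add is a way to chain these devices so that the guarantee applies at $Y$ itself, for which no validation vector exists. The first lemma supplies such a vector for the purposes of the proof.

**Lemma 1.b.1:** Under C1–C3, let $\mu=N(\theta,I)$ and $\nu=N(A^{-1}\theta,(1-h)P+Q)$. If $Z_0\sim\nu$, then $Z_1\sim\mu$ and $V_1\sim N(\theta,h^{-1}(1-h)I)$, and these two vectors are independent. Moreover $\chi^2(\nu\|\mu)\le2h^2r^2$.

The actual data can thus be regarded as the second term of a chain that began one step earlier. All steps use the same transition, so the weights obey a recursion.

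**Lemma 1.b.2:** Under C1–C3, fix $\lambda\in\Lambda$. Put $\ell_j=-\log q^j_\lambda$, $\mathcal R_j=\mathcal R(c_{q^j}(Y))$ and $\mathcal R_\lambda=\mathcal R(\lambda\hat f+(1-\lambda)\hat g)$. For every $j\ge0$,

$$\eta(\mathcal R_j-\mathcal R_\lambda-8)\le E\ell_j-E\ell_{j+1}+2\kappa-\frac\kappa ME(e^{\ell_{j+1}}-1)+12\eta r\,(E\ell_{j+1}^2)^{1/2}. \tag{1.B.2}$$

The first two terms on the right telescope. The last term pays for a single step of perturbation, however long the chain is. The proofs of both lemmas and of the next theorem are in Appendix 1b.

**Theorem 1.B.1:** Suppose C1–C3 hold.

a) If $0\le K\le\rho$, then

$$R(\hat\theta_K)\le\min_{\lambda\in\Lambda}R(\lambda\hat f+(1-\lambda)\hat g)+C\,\frac{D^2\log M}{K+1}.$$

b) If $\Lambda=\{0,1\}$ and $K=\lfloor\rho^2\rfloor$, then

$$R(\hat\theta_K)^{1/2}\le\begin{cases}C\sigma\sqrt{(p+1)/n},&\text{if }\delta_n=0,\\[3pt] \min\{R(\hat f),R(\hat g)\}^{1/2}+C\sigma\big(\sqrt p+\log(e\rho)\big)/\sqrt n,&\text{if }\delta_n\le\delta.\end{cases}$$

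As an example, let $\hat f$ be a cubic regression and let $\hat g$ be a pruned regression tree with $R(\hat g)=\gamma_n^2$. The tree is discontinuous in $Y$, so the affine and Lipschitz results do not apply. For fixed $\sigma$ and $\delta$, part b) uses $O(n)$ refits, as PRESS does. The root risk is $O(n^{-1/2})$ when $\theta$ is cubic, and at most $\gamma_n+O(n^{-1/2}\log n)$ otherwise.

Now take $\delta=\gamma_n=n^{-1/4}$. With $K=\lfloor\rho\rfloor\asymp n^{1/4}$ refits, part a) gives excess risk $O(n^{-3/4})$ over the better estimate. An equally spaced $\Lambda$ containing 0 and 1, with mesh of order $K^{-1/2}$, gives excess $O(n^{-3/4}\log n)$ over the best fixed weight in $[0,1]$. This is because the risk is quadratic in $\lambda$, with leading coefficient $E\|\hat f-\hat g\|^2\le4D^2$.

Two separate obstacles prevent any rule from improving on part a) when $\Lambda=\{0,1\}$. Put $\Delta=\sqrt n\,\delta$.

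**Lemma 1.b.3:** Under C1–C3, if $p\le n/2$ and $0<\delta\le1/100$, then $n\Pi_K\ge c\Delta^2/(K+1)$.

Here $\hat g$ differs from $\hat f$ only on a sparse set, which contains the data with probability of order $1/(K+1)$ and which the refits are likely to miss. Hiding an algorithm's behavior on rarely queried inputs is a device used in black box testing (Kim and Barber (2023)).

**Lemma 1.b.4:** Under the conditions of Lemma 1.b.3, if $\Delta\ge15$, then $n\Pi_K\ge c\Delta$ for every $K$. This remains true for rules that know $\hat g$ completely.

Here $\hat g$ is a threshold decoder for a random code, as in Shannon (1957). Both lemmas are proved in Appendix 1b. With Theorem 1.B.1 they give our main result.

**Theorem 1.B.2:** Suppose C1–C3 hold and $15\sigma\sqrt{(p+1)/n}\le\delta\le\sigma/100$. For every $K\ge0$,

$$c\left(\frac{\delta^2}{K+1}+\frac{\sigma\delta}{\sqrt n}\right)\le\Pi_K\le C\left(\frac{\delta^2}{K+1}+\frac{\sigma\delta}{\sqrt n}\right).$$

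The price therefore falls like $1/K$ until $K$ reaches $\sqrt n\,\delta/\sigma$. Further refits can improve only the constant.

## Part 1c Results when a Refit May Be Reported

Lemma 1.b.3 uses the requirement that the answer be a mixture of the original fits. Suppose instead that the user may report a mixture of the two fits computed from one of the perturbed data sets.

**Theorem 1.C.1:** Suppose C1–C3 hold and $1\le K\le\log_2\rho-1$. There is an explicit procedure that evaluates $\hat g$ at no more than $K$ vectors and reports $T=\lambda Pz+(1-\lambda)\hat g(z)$, where $z$ is one of these vectors and $\lambda\in\{0,\tfrac12,1\}$, such that

$$R(T)\le E\min\{\|\hat f-\theta\|^2,\|\hat g(Y)-\theta\|^2\}+C\,K\rho^{1/(K+1)}\log\rho\ \frac{\sigma D}{\sqrt n}.$$

In particular, for $\rho\ge4$ and $K=\lfloor\log_2\rho\rfloor-1$, the remainder is at most $C\sigma Dn^{-1/2}\log^2\rho$.

The procedure tries geometrically increasing perturbations and stops when it can confirm that $\hat g$ improves on $\hat f$. A large improvement can be confirmed after a slight perturbation. A small improvement needs a larger perturbation, but less is then at stake. The benchmark still uses the original fits, and the minimum is now inside the expectation. The construction and proof are in Appendix 1c.

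## Comments

For fixed $p$, $\sigma$ and $0<\delta\le\sigma/100$, the two parts give an exponential separation. To guarantee excess risk $O(n^{-1/2}\log^2n)$, an MRR1 rule needs at least order $\sqrt n/\log^2n$ refits. A user who may report a refit needs only $O(\log n)$.

Deleting observations does not evade the lower bounds. The procedures in their proofs may be defined to return zero on incomplete data, and deleted fits then carry no information.

Our conditions ask more of the errors than PRESS does, and less of $\hat g$. We have not treated nonnormal errors, unknown $\sigma$, or adaptation to $\delta$, and the constants were not chosen for practical use. We do not claim that the exponent $1/(K+1)$ in Theorem 1.C.1 is optimal.

## Appendix 1b

Let $W=|PY-\theta|$. Then $W^2-r^2$ is a centered $\chi^2_p$ variable. If $W>2\rho$, then $W^2-r^2>\frac34W^2>3\rho^2$, and so $W^2\le4(W^2-r^2)^2/(9\rho^2)$. Hence

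$$E[W^2;\,W>2\rho]\le\frac{8p}{9\rho^2}\le1. \tag{A.1}$$

When $W\le2\rho$, the ball defining $c_\lambda(Y)$ contains $\theta$, so projection onto it cannot increase the loss. Otherwise $|c_\lambda(Y)-\theta|\le2W$. Thus

$$\mathcal R(c_\lambda(Y))\le\mathcal R_\lambda+4. \tag{A.2}$$

**Proof of Lemma 1.b.1.** Under $\nu$ we have $AZ_0\sim N(\theta,(1-h)I)$. So $Z_1$ and $V_1$ are jointly normal with the stated marginals, and their cross covariance is $(1-h)I-(1-h)I=0$. Direct integration gives

$$1+\chi^2(\nu\|\mu)=(1-h^2)^{-p/2}\exp\big\{|Q\theta|^2((1-h)^{-1/2}-1)^2\big\}\le e^{h^2r^2}\le1+2h^2r^2,$$

since $h\le1/32$ and $hr\le1$. ∎

**Proof of Lemma 1.b.2.** Start the chain from $Z_0\sim\nu$ and put $q=U_2\circ\cdots\circ U_{j+1}(q^0)$, with $q=q^0$ if $j=0$. By Lemma 1.b.1, $(Z_1,q)$ has the law that $(Y,q^j)$ has in the actual experiment, and $V_1$ is independent of this pair.

Evaluate $c_l$, $c_q$ and $W$ at $Z_1$, and put $d_l=c_l-c_q$. Then $\sum q_ld_l=0$. Also $|d_l|\le2\rho$, since the $c_l$ lie on one radius of the ball. Define $q'$ by $q^{j+1}=(1-\kappa)q'+\kappa/M$. Then

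$$-\log q'_\lambda=-\log q_\lambda+\eta\big(|V_1-c_\lambda|^2-|V_1-c_q|^2\big)+\log\sum_lq_le^{2\eta(V_1-c_q)^Td_l-\eta|d_l|^2}. \tag{A.3}$$

Condition on $(Z_1,q)$. The middle term has mean $\eta(|c_\lambda-\theta|^2-|c_q-\theta|^2)$. By Jensen's inequality and $2\eta/h=1/2$, the last term has mean at most

$$\log\sum_lq_l\,e^{x_l-\eta|d_l|^2/2},\qquad x_l=2\eta(\theta-c_q)^Td_l .$$

If $W\le2\rho$, then $|\theta-c_q|\le4\rho$, so $x_l^2\le\eta|d_l|^2/2$ and $|x_l|\le1/8$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, and $\sum q_lx_l=0$, the logarithm is nonpositive. If $W>2\rho$, it is at most $\max x_l\le4\eta W^2$. Taking expectations in (A.3) and using (A.1) and (A.2),

$$E_\nu(-\log q'_\lambda)\le E\ell_j-\eta(\mathcal R_j-\mathcal R_\lambda-8). \tag{A.4}$$

Next put $F=\ell_{j+1}+\frac\kappa M(e^{\ell_{j+1}}-1)$. Since $\frac\kappa Me^{\ell_{j+1}}\le1$, we have $0\le F\le2\ell_{j+1}$. Since $\kappa\le1/2$,

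$$-\log q'_\lambda=\ell_{j+1}-\log\Big(1-\frac\kappa Me^{\ell_{j+1}}\Big)+\log(1-\kappa)\ge F-2\kappa .$$

Finally, $F$ is the same function of $Z_0,\xi_1,\dots,\xi_{j+1}$ under either starting law. By Cauchy–Schwarz and Lemma 1.b.1,

$$E_\nu F\ge EF-\sqrt2\,hr\,(EF^2)^{1/2}\ge EF-12\eta r\,(E\ell_{j+1}^2)^{1/2}.$$

Combining the last two displays with (A.4) gives (1.B.2). ∎

**Proof of Theorem 1.B.1.** By convexity, $\mathcal R(\hat\theta_K)\le\bar{\mathcal R}=(K+1)^{-1}\sum_{j=0}^K\mathcal R_j$.

Put $x=12\eta r$ and $t=Ee^{\ell_{j+1}}$. Concavity of $\log^2(e+\cdot)$ gives $(E\ell_{j+1}^2)^{1/2}\le\log(e+t)$. The tangent to $\log(e+\cdot)$ at $xM/\kappa$ gives

$$x\log(e+t)\le x\log(e+xM/\kappa)+\kappa t/M .$$

So the last two terms of (1.B.2) total at most $\kappa+x\log(e+xM/\kappa)$. Summing over $0\le j\le K$, with $\ell_0=\log M$, yields

$$\bar{\mathcal R}\le\mathcal R_\lambda+8+128\rho^2\,\frac{3+\log M}{K+1}+12r\log\Big(e+\frac{M(K+2)r}{\rho^2}\Big). \tag{A.5}$$

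If $K\le\rho$, then $(K+2)r\le3\rho^2$ and $\max(1,r)\le2\rho^2/(K+1)$. This proves a).

For b), apply (A.5) with $\lambda=1$ to get $\bar{\mathcal R}\le r^2+C+12r\log(e+6r)$. This is at most $C(p+1)$ when $\delta_n=0$, and at most $(r+C\log(e\rho))^2$ in general.

It remains to compare with $\hat g$, so take $\lambda=0$ and assume $\mathcal R(\hat g)<\infty$. Let $L=1+\log(2K+4)$, so that $1+\ell_j\le L$. The weight of $q^j$ on $\hat f$ is $q_1^j=1-e^{-\ell_j}\ge\ell_j/L$. Also

$$q_1^j|Q\theta|\le q_1^j|\hat f-\theta|\le|c_{q^j}(Y)-\theta|+|c_0(Y)-\theta| .$$

Since $r\le|Q\theta|+\sqrt p$, these facts and (A.2) give

$$r(E\ell_j^2)^{1/2}\le L\big(\mathcal R_j^{1/2}+\mathcal R(\hat g)^{1/2}+2+\sqrt p\big).$$

Use this for $\ell_1,\dots,\ell_K$. For $\ell_{K+1}$ use $E\ell_{K+1}^2\le LE\ell_{K+1}$, which gives

$$12\eta r(E\ell_{K+1}^2)^{1/2}-E\ell_{K+1}\le36\eta^2r^2L\le\eta L .$$

Summing (1.B.2) again, with $K+1\ge\rho^2$, we obtain

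$$\bar{\mathcal R}\le\mathcal R(\hat g)+12L\big(\bar{\mathcal R}^{1/2}+\mathcal R(\hat g)^{1/2}\big)+CL(1+\sqrt p).$$

Completing the squares gives $\bar{\mathcal R}^{1/2}\le\mathcal R(\hat g)^{1/2}+C(L+\sqrt p)$. Since $L\le C\log(e\rho)$, b) follows. ∎

**Setting for the lower bounds.** Identify the range of $Q$ with $\mathbb R^d$, where $d=n-p$, and write $y=QY$. Let $\theta$ have the uniform law $\pi$ on $\{-a,a\}^d$, where $a=\Delta/\sqrt d$. Then $\|Q\theta\|=\delta$ and $a^2\le2\cdot10^{-4}$. The posterior satisfies

$$\imath(v,y):=\log\frac{\pi(v\mid y)}{\pi(v)}=\sum_i\big(v_iy_i-\log\cosh ay_i\big).$$

Its mean $m(y)$ has coordinates $a\tanh ay_i$, so $E|m|^2\le2a^2\Delta^2$. By Markov's inequality, the set $S=\{y:|m(y)|\le\Delta/16\}$ has probability at least $3/4$.

We use estimates $\hat g(Y)=PY+u(y)$, where $u$ takes values in $\{0\}\cup\{-a,a\}^d$ and vanishes off $S$. Fix a rule and put $w=1-\hat\lambda$. Each proof draws $(\theta,\hat g)$ at random in two ways, called scenarios 0 and 1. Let $e_0$ be the mean of $\mathcal R(\hat f+wu)-\mathcal R(\hat f)$ in scenario 0. Let $e_1$ be the mean of $\mathcal R(\hat f+wu)-\mathcal R(\hat g)$ in scenario 1. The worst excess of the rule is at least $\max(e_0,e_1)$.

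In scenario 0, $\hat g$ will be independent of $(\theta,Y)$, so

$$e_0=E_0\big[w^2|u|^2-2w\,u^Tm\big]. \tag{A.6}$$

When $u\ne0$, this integrand is at least $-|m|^2\ge-\Delta^2/256$. Moreover, for all real $w$,

$$w^2|u|^2-2w\,u^Tm+(1-w)^2\Delta^2\ge\big(w^2-|w|/8+(1-w)^2\big)\Delta^2\ge0.4\Delta^2. \tag{A.7}$$

**Proof of Lemma 1.b.3.** Partition $\mathbb R^d$ into equal cubes, so small that each $\pi(v\mid\cdot)$ varies by a factor of at most 2 on each cube. This is possible because $\imath(v,\cdot)$ is Lipschitz. Mark the cubes independently with probability $\epsilon=1/(2K+2)$.

Each cube also receives a label. In scenario 0 the labels are drawn independently from the posteriors at the centers of the cubes. In scenario 1 every label is $\theta$. Set $u(y)$ equal to the label of the cube of $y$ if that cube is marked and $y\in S$. Set $u(y)=0$ otherwise.

Let $v$ be the label of the cube containing the observed $y$. Run the rule against the estimate that has this cube marked, with label $v$, and no other cube marked. Its output $w^\circ$, and the set $\mathcal Q$ of at most $K$ other cubes that it queries, are functions of $Y$, $v$ and the seed.

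Let $H$ be the event that $u(y)\neq0$ and no cube in $\mathcal Q$ is marked. On $H$ the actual run coincides with this run, so $w=w^\circ$. In both scenarios, the probability of $H$ given $Y$, $v$ and the seed is

$$1_S(y)\,\epsilon(1-\epsilon)^{|\mathcal Q|}\ge1_S(y)\,\epsilon/2 .$$

The density of $(Y,v)$ in scenario 1 is at least half its density in scenario 0. Hence

$$e_1=E_1\big[(1-w)^2|u|^2\big]\ge\tfrac12E_0\big[1_H(1-w^\circ)^2\big]\Delta^2 .$$

By (A.6) and (A.7),

$$e_0+2e_1\ge0.4\Delta^2P_0(H)-\frac{\Delta^2}{256}P_0(u\ne0)\ge\Big(0.2-\frac1{256}\Big)\frac34\,\epsilon\Delta^2 .\qquad∎$$

**Proof of Lemma 1.b.4.** By symmetry, $\imath(\theta,y)$ is a sum of $d$ independent copies of $aX-\log\cosh aX$, where $X\sim N(a,1)$. Since $\log\cosh x\le x^2/2$, its mean is at least $\Delta^2/3$. Each summand is $2a$-Lipschitz in $X$, so the variance is at most $4\Delta^2$.

With probability at least $1/2$, therefore, $y\in S$ and $\imath$ is within $4\Delta$ of its mean. Since $\Delta\ge15$, this range lies above $\log20$. It is covered by at most $12\Delta$ intervals $[\log20N,\log40N)$ with $N\in\{1,2,4,\dots\}$. For one such $N$,

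$$P\big(y\in S,\ 20N\le e^{\imath(\theta,y)}<40N\big)\ge\frac1{24\Delta}. \tag{A.8}$$

Draw $v_1,\dots,v_N$ independently from $\pi$ and put $\omega_k=e^{\imath(v_k,y)}/N$. Let $u(y)=v_{k^*}$ if $y\in S$ and $k^*$ is the only index with $\omega_k\ge20$. Let $u(y)=0$ otherwise, and put $H=\{u(y)\ne0\}$. We allow $w$ to depend on all the $v_k$.

In scenario 0, $\theta$ is independent of the $v_k$. Given $y$, the $\omega_k$ are then independent with mean $1/N$. Thus $\beta(y)=P_0(\omega_1\ge20\mid y)\le1/(20N)$. A change of measure and (A.8) give

$$P_0(H)=E\big[1_SN\beta(1-\beta)^{N-1}\big]\ge\frac{19}{20}\,N\,E\big[e^{-\imath(\theta,y)};\,y\in S,\ e^{\imath(\theta,y)}\ge20N\big]\ge\frac c\Delta .$$

In scenario 1, $\theta=v_I$ with $I$ uniform. On $\{I=k\}$, the law of $(Y,v_1,\dots,v_N)$ has density $\omega_k$ relative to scenario 0. Since $|u-v_k|\le2\Delta$,

$$e_1=E_0\Big[1_H\sum_k\omega_k\big(|wu-v_k|^2-|u-v_k|^2\big)\Big]\ge\Delta^2E_0\Big[1_H\Big(20(1-w)^2-4\sum_{k\ne k^*}\omega_k\Big)\Big].$$

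Given $y$, $H$ and $k^*$, each remaining $\omega_k$ is conditioned to lie below 20, which does not increase its mean. So the last sum has conditional mean at most 1. By (A.6) and (A.7),

$$20e_0+e_1\ge(8-4)\Delta^2P_0(H)\ge c\Delta .\qquad∎$$

**Proof of Theorem 1.B.2.** The hypotheses imply $p\le n/2$, $\Delta\ge15$ and $D\le2\delta$. The lower bound follows from Lemmas 1.b.3 and 1.b.4. For the upper bound, apply Theorem 1.B.1 a) with $\Lambda=\{0,1\}$ and $\min(K,\lfloor\rho\rfloor)$ refits, and note that $D^2/\rho=\sigma D/\sqrt n$. ∎

## Appendix 1c

**Proof of Theorem 1.C.1.** For $0\le j\le K$ put

$$\beta=\rho^{1/(K+1)}\ge2,\qquad b_j=4\rho^2\beta^{-j},\qquad \zeta^2=8\log\rho,\qquad t_j=1280\zeta^2/b_j .$$

Then $b_K=4\rho\beta$, so $t_K\le1$ once $\rho$ exceeds an absolute constant. Below that constant $T=PY$ satisfies the theorem, so we assume $t_K\le1$. With $s_j^2=1+1/t_j\le2/t_j$ and $a_j^2=10b_j$, we have

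$$s_j\zeta\le a_j/80,\qquad 2a_js_j\zeta\le b_j/4 . \tag{A.9}$$

*The perturbed data.* Let $B$ be an independent standard Brownian motion in $\mathbb R^n$. For $1\le j\le K$ put

$$Z_j=\big(P+(1+t_j)^{-1/2}Q\big)(Y+B_{t_j}),\qquad V_j=Y-B_{t_j}/t_j,$$

and let $Z_0=Y$. Computing covariances shows that $V_j\sim N(\theta,s_j^2I)$ is independent of $(Z_j,\dots,Z_K)$. The Kullback–Leibler divergence of the law of $Z_j$ from that of $Y$ is

$$\tfrac12|Q\theta|^2\big(1-(1+t_j)^{-1/2}\big)^2+\tfrac p2\big(t_j-\log(1+t_j)\big)\le t_j^2\rho^2/4 .$$

Write $f_j=PZ_j$ and $u_j=\hat g(Z_j)-f_j$. Call $|f_j-\theta|^2-|f_j+wu_j-\theta|^2$ the *gain* of weight $w$ at stage $j$, and let $X_j$ be the gain of $w=1$. Pinsker's inequality gives

$$P(X_j\ge x)\ge P(X_0\ge x)-t_j\rho\qquad\text{for all }x. \tag{A.10}$$

*The procedure.* Stage $j\ge1$ has two cases.

1. If $|u_j|\le a_j$, compute $|V_j-f_j|^2-|V_j-f_j-u_j|^2$ and add fresh centered normal noise of variance $4s_j^2(a_j^2-|u_j|^2)$. Write the result as $X_j+2a_js_jN_j$. Accept with $w=1$ if it is at least $3b_j/4$, and reject otherwise.
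2. If $|u_j|>a_j$, compute $\hat w=(V_j-f_j)^Tu_j/|u_j|^2$. Write it as $w^*+s_jN_j/|u_j|$, where $w^*=(\theta-f_j)^Tu_j/|u_j|^2$. Accept with $w=1$ if $\hat w\ge0.65$, accept with $w=1/2$ if $0.4\le\hat w<0.65$, and reject otherwise.

In both cases $N_j$ is standard normal given $(Z_j,\dots,Z_K)$. Let $J$ be the first accepting stage and report $T=f_J+wu_J$. If no stage accepts, take $J=K$ and $w=0$. Let $G$ be the resulting gain. For the analysis, all stages are defined whether or not they are reached.

Given $Y$, the sequence $f_j$ is a martingale and $J$ is a stopping time. Therefore

$$\mathcal R(T)=E|f_J-\theta|^2-EG\le r^2+pt_K-EG. \tag{A.11}$$

*A single stage.* In case 2 the gain of $w$ is $(2ww^*-w^2)|u_j|^2$. Suppose $|N_j|\le\zeta$, so that $|\hat w-w^*|\le1/80$ by (A.9). Acceptance in case 2 then gives gain at least $\max(X_j,|u_j|^2/10)\ge\max(X_j,b_j)$, and rejection implies $X_j<0$. Using (A.9) for case 1 as well, we find that whenever $|N_j|\le\zeta$:

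- (i) acceptance gives gain at least $\max(X_j,b_j/2)$;
- (ii) $X_j\ge b_j$ implies acceptance.

If $|N_j|>\zeta$, acceptance gives gain at least $-2a_js_j|N_j|$ in case 1. In case 2, completing the square in $|u_j|$ shows that the gain is at least $-4s_j^2N_j^2$. Both bounds exceed $-\rho^2N_j^2$. Since $P(|N_j|>\zeta)\le2\rho^{-4}$, Cauchy–Schwarz gives $EG^-\le CK$.

*The distribution of the gain.* Let $\Omega=\{\max_j|N_j|\le\zeta\}$ and fix $x\in(b_j,b_{j-1}]$. We claim that

$$P(G\ge x)\ge P(X_0\ge x)-t_j\rho-2K\rho^{-4}. \tag{A.12}$$

For $j=1$ this follows from (i), (ii) and (A.10). For $j\ge2$ define, in both cases,

$$H=\{X_{j-1}+2a_{j-1}s_{j-1}N_{j-1}\ge3b_{j-1}/4\},$$

$$H'=\big(H\cap\{X_{j-1}\ge x\}\big)\cup\big(H^c\cap\{X_j\ge x\}\big).$$

We check that $G\ge x$ on $\Omega\cap H'$.

- If a stage before $j-1$ accepts, then $G\ge b_{j-2}/2\ge x$.
- If stage $j-1$ is reached and is in case 1, then $H$ is its acceptance event. Either it accepts with gain $X_{j-1}\ge x$, or stage $j$ accepts with gain at least $X_j\ge x$.
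- If stage $j-1$ is reached and is in case 2, acceptance gives gain at least $b_{j-1}\ge x$. Rejection implies $X_{j-1}<0$. On $H'$ this forces $X_j\ge x$, so stage $j$ accepts with gain at least $x$.

Given $(Z_{j-1},Z_j)$, the probability of $H$ is $\phi(X_{j-1})$ for a fixed nondecreasing function $\phi$. Monotonicity gives

$$\big(\phi(X_{j-1})-\phi(x)\big)\big(1\{X_{j-1}\ge x\}-1\{X_j\ge x\}\big)\ge0 .$$

Taking expectations,

$$P(H')\ge\phi(x)P(X_{j-1}\ge x)+(1-\phi(x))P(X_j\ge x).$$

Now (A.10) and $P(\Omega^c)\le2K\rho^{-4}$ prove (A.12).

*Conclusion.* Since $X_0\le W^2$, (A.1) gives $E(X_0-b_0)^+\le1$. Integrate (A.12) over $(b_K,b_0]$ and use $b_{j-1}t_j=1280\zeta^2\beta$. This yields

$$EG\ge EX_0^+-1-b_K-1280K\zeta^2\beta\rho-CK\ge EX_0^+-CK\beta\rho\log\rho .$$

Finally, $pt_K\le C\rho\log\rho$ and $r^2-EX_0^+=E\min\{|\hat f-\theta|^2,|\hat g(Y)-\theta|^2\}$. Substituting in (A.11) and multiplying by $\sigma^2/n$ completes the proof. ∎

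## References

Allen, D. M. (1971). The prediction sum of squares as a criterion for selecting predictor variables. Technical report, University of Kentucky.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* 46.

Bellec, P. C. and Zhang, C.-H. (2021). Second order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Burman, P. and Chaudhuri, P. (1992). A hybrid approach to parametric and nonparametric regression. Technical report, University of California, Davis.

Dalalyan, A. S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.* 40.

Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. *Machine Learning* 32.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.* 36.

Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation* 11.

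Kim, B. and Barber, R. F. (2023). Black-box tests for algorithmic stability. *Information and Inference* 12.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52.

Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Shannon, C. E. (1957). Certain results in coding theory for noisy channels. *Information and Control* 1.

Starnes, B. A. (1999). *Asymptotic Results for Model Robust Regression*. Ph.D. dissertation, Virginia Tech.

Tian, X. (2020). Prediction error after model search. *Ann. Statist.* 48.

Yang, Y. (2001). Adaptive regression by mixing. *J. Amer. Statist. Assoc.* 96.
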